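# A Short Convergence Proof for Projected Iterative Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Ern and Giovangigli on projected iterative algorithms for constrained singular systems, where the matrix is symmetric positive semidefinite and the splitting is symmetric and P-regular. By projecting a single eigenbasis onto the constraint space, we reduce the series for the generalized inverse to scalar geometric series. All the conclusions of the theorem follow, together with a sharp error bound, and the only theorem used is the spectral theorem. We also give independent short proofs of Keller's theorem and of the singular version of Stein's theorem. The results are illustrated with the diffusion matrix of a gas mixture with at least three species and positive mass fractions.

## 1. INTRODUCTION

### 1.1. Transport Linear Systems

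The kinetic theory of gases defines the transport coefficients of a mixture implicitly, through systems of the type

$$G\alpha=\beta,\qquad \alpha\in\mathscr C. \tag{1.1}$$

Here $G\in\mathbb R^{\omega,\omega}$ is singular, symmetric, and positive semidefinite, $\beta$ lies in the range of $G$, and $\mathscr C$ is a complement of its nullspace [3]. The coefficients sought are either the components of $\alpha$ or the number $\mu=\langle\alpha,\beta\rangle$.

Giovangigli [6] proposed solving such systems by a stationary iteration in which each step is projected onto $\mathscr C$. The general convergence theorem is due to Ern and Giovangigli [4, Theorem 3.6], and is restated in full as Theorem 3.1 below. For a symmetric P-regular splitting, it expands a generalized inverse of $G$ as a series whose truncations are all symmetric, positive semidefinite, and compatible with the constraint. Complex symmetric systems were later treated in [7].

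The proof in [4] combines several results. Convergence comes from Keller's theorem [10], which is derived from a singular version of Stein's theorem [17]. That version relies in turn on the nonsingular one, on the characterization of matrices with convergent powers [15], and on a theorem of Neumann and Plemmons [14] and its refinement. The limit is identified using a lemma on consistent iterations [12] and the theory of generalized inverses. Positivity of the truncations then takes a further argument, which treats even and odd indices separately.

Other work covers parts of the theorem. Convergence in the energy seminorm is analyzed, under weaker assumptions on the splitting, in [11, 5, 16]. The closest results on the truncations are those of Adams [1] and Morikuni [13], who characterize the definiteness of the unprojected sums. The argument in [13] already uses geometric sums of eigenvalues, but it also distinguishes two parities, and it appeals to Keller's theorem for convergence.

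In this paper, one computation replaces all of these steps. We diagonalize $G$ together with the splitting matrix. This is a textbook device [8], for which no novelty is claimed; see also [9], where diagonalization is applied to conjugate gradients for singular systems. Our observation is that the projected eigenvectors, although no longer orthogonal in general, put the projected iteration matrix, the generalized inverse, and all the truncations in diagonal form at once. Convergence, symmetry, positivity, range, and nullspace can then be read off from the formula (3.6).

Section 2 constructs the generalized inverse, and Section 3.1 completes the proof. Section 3.2, which that proof does not use, recovers the other results of [4] on convergent matrices. Section 4 deals with the diffusion matrix.

### 1.2. Notation and Preliminaries

We follow the notation of [4]. The nullspace, range, and transpose of a matrix $A$ are $N(A)$, $R(A)$, and $A^t$. The Euclidean scalar product is $\langle x,y\rangle$, and $x\otimes y$ is the matrix $z\mapsto\langle y,z\rangle x$. A matrix $A$, symmetric or not, is positive definite if $\langle Ax,x\rangle>0$ for $x\neq0$.

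We write $\sigma(T)$ for the spectrum of $T$ and $\rho(T)$ for its spectral radius. The largest modulus of an eigenvalue other than $1$ is $\gamma(T)$, with $\gamma(T)=0$ if there is none. We call $T$ *convergent* if its powers have a limit, zero or not. A *splitting* is a decomposition $G=M-W$ with $M$ invertible, and it is *P-regular* if $M+W=2M-G$ is positive definite. Its iteration matrix is $T=M^{-1}W=I-M^{-1}G$.

**LEMMA 1.1.** *If $G$ is symmetric and $M$ is symmetric positive definite, there are a basis $e_1,\dots,e_\omega$ of $\mathbb R^\omega$ and real numbers $\lambda_1,\dots,\lambda_\omega$ with*

$$Ge_k=\lambda_kMe_k,\qquad \langle Me_k,e_l\rangle=\delta_{kl},\qquad M^{-1}=\sum_{k=1}^{\omega}e_k\otimes e_k. \tag{1.2}$$

*Proof.* Apply the spectral theorem to $M^{-1}G$, which is selfadjoint for the scalar product $\langle Mx,y\rangle$. The last identity holds because both sides send $Me_l$ to $e_l$. ∎

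## 2. CONSTRAINED SINGULAR SYSTEMS

### 2.1. A Basis of the Constraint Space

In this section $G$ is symmetric positive semidefinite, $M$ is symmetric positive definite, and $N(G)\oplus\mathscr C=\mathbb R^\omega$. Taking orthogonal complements gives

$$R(G)\oplus\mathscr C^\perp=\mathbb R^\omega. \tag{2.1}$$

Let $P$ be the projector onto $\mathscr C$ along $N(G)$, so that $GP=G$.

In (1.2) we have $\lambda_k=\langle Ge_k,e_k\rangle\ge0$. Number the basis so that $\lambda_k>0$ exactly for $k\le r$. Then $e_{r+1},\dots,e_\omega$ span $N(G)$. Set

$$f_k=Pe_k .$$

These vectors span $\mathscr C$, which has dimension $r$, and they vanish for $k>r$. Hence $f_1,\dots,f_r$ is a basis of $\mathscr C$.

**LEMMA 2.1.** *For any $c_1,\dots,c_r>0$, the matrix $L=\sum_{k=1}^r c_k\,f_k\otimes f_k$ is symmetric, positive semidefinite, and positive definite on $R(G)$, with $N(L)=\mathscr C^\perp$ and $R(L)=\mathscr C$.*

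*Proof.* Symmetry is clear. The form $\langle Lz,z\rangle=\sum_{k=1}^r c_k\langle f_k,z\rangle^2$ is nonnegative and vanishes exactly on $\mathscr C^\perp$. This gives the nullspace, the range by symmetry, and definiteness on $R(G)$ by (2.1). ∎

### 2.2. Symmetric Generalized Inverse

**PROPOSITION 2.2.** *Exactly one matrix $Z$ satisfies $GZG=G$, $ZGZ=Z$, $R(Z)=\mathscr C$, and $N(Z)=\mathscr C^\perp$. This generalized inverse is*

$$Z=\sum_{k=1}^r\frac1{\lambda_k}\,f_k\otimes f_k. \tag{2.2}$$

*For $\beta\in R(G)$, the vector $\alpha=Z\beta$ is the only solution of (1.1).*

*Proof.* Define $Z$ by (2.2). Lemma 2.1 gives its range and nullspace. Since $\langle f_k,Ge_l\rangle=\langle GPe_k,e_l\rangle=\lambda_k\delta_{kl}$, we have $ZGe_l=f_l$ for all $l$, that is, $ZG=P$. Thus $GZG=GP=G$ and $ZGZ=PZ=Z$.

Any matrix $L$ with $GLG=G$ and $R(L)=\mathscr C$ sends each $\beta\in R(G)$ to a solution of (1.1), and this solution is unique because $N(G)\cap\mathscr C=\{0\}$. Hence $L$ agrees with $Z$ on $R(G)$. If $L$ also vanishes on $\mathscr C^\perp$, then $L=Z$ by (2.1). ∎

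## 3. PROJECTED ITERATIVE ALGORITHMS

### 3.1. The Convergence Theorem

**THEOREM 3.1** (Ern and Giovangigli). *Suppose that $G\in\mathbb R^{\omega,\omega}$ is singular, symmetric, and positive semidefinite, that $N(G)\oplus\mathscr C=\mathbb R^\omega$, and that $G=M-W$ is a P-regular splitting with $M$ symmetric. Put $T=M^{-1}W$. Write $P$ for the projector onto $\mathscr C$ along $N(G)$, and $Z$ for the generalized inverse of $G$ with range $\mathscr C$ and nullspace $\mathscr C^\perp$. Given $\beta\in R(G)$ and $x_0\in\mathbb R^\omega$, set $y_0=Px_0$ and, for $i\ge0$,*

$$x_{i+1}=Tx_i+M^{-1}\beta,\qquad y_{i+1}=PTy_i+PM^{-1}\beta, \tag{3.1}$$

$$Z_i=\sum_{j=0}^{i}(PT)^jPM^{-1}P^t. \tag{3.2}$$

*Then the following hold.*

(a) *Both $T$ and $PT$ are convergent, with $\rho(T)=1$ and $\rho(PT)=\gamma(T)<1$.*

(b) *For every $i$ we have $y_i=Px_i$. Both sequences converge, and $\lim y_i=P(\lim x_i)=\alpha$, the unique solution of (1.1).*

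(c) *The matrix $Z$ and all the matrices $Z_i$ are symmetric, positive semidefinite, and positive definite on $R(G)$, with nullspace $\mathscr C^\perp$ and range $\mathscr C$. Moreover,*

$$Z=\sum_{j=0}^{\infty}(PT)^jPM^{-1}P^t. \tag{3.3}$$

(d) *The numbers $\mu_{[i]}=\langle Z_i\beta,\beta\rangle$ tend to $\langle Z\beta,\beta\rangle=\langle\alpha,\beta\rangle=\mu$, and they are all positive when $\beta\ne0$.*

*Proof.* The matrix $2M=(M+W)+G$ is positive definite, so Section 2 applies, with $r<\omega$ because $G$ is singular. P-regularity gives $2-\lambda_k=\langle(M+W)e_k,e_k\rangle>0$. Setting $\tau_k=1-\lambda_k$, we therefore have

$$Te_k=\tau_ke_k,\qquad |\tau_k|<1\ \text{ for }k\le r,\qquad \tau_k=1\ \text{ for }k>r. \tag{3.4}$$

The vector $f_k-e_k\in N(G)$ is fixed by $T$ and annihilated by $P$, whence

$$PTf_k=PTe_k=\tau_kf_k,\qquad 1\le k\le\omega. \tag{3.5}$$

(a) By (3.4), $T$ is $\operatorname{diag}(\tau_1,\dots,\tau_r,1,\dots,1)$ in the basis $e_1,\dots,e_\omega$. By (3.5), $PT$ is $\operatorname{diag}(\tau_1,\dots,\tau_r,0,\dots,0)$ in the basis $f_1,\dots,f_r,e_{r+1},\dots,e_\omega$. This proves (a).

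(b) The first equality in (3.5) says that $PTP=PT$, so $y_i=Px_i$ by induction. Since $\alpha=T\alpha+M^{-1}\beta$, we have $x_i-\alpha=T^i(x_0-\alpha)$, which by (3.4) tends to a vector of $N(G)$. Applying $P$ proves (b).

(c) By (1.2), $PM^{-1}P^t=\sum_{k=1}^r f_k\otimes f_k$. By (3.5), applying $(PT)^j$ multiplies the $k$th term by $\tau_k^j$. Summing over $j$, we obtain

$$Z_i=\sum_{k=1}^r\frac{1-\tau_k^{\,i+1}}{\lambda_k}\;f_k\otimes f_k. \tag{3.6}$$

The coefficients are positive and tend to $1/\lambda_k$. Lemma 2.1 and (2.2) now give (c).

(d) This follows from (c), since $\beta\in R(G)$ and $Z\beta=\alpha$. ∎

The same formula measures the truncation error.

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, for all $z\in\mathbb R^\omega$ and $i\ge0$,*

$$|\langle(Z-Z_i)z,z\rangle|\le\gamma(T)^{i+1}\langle Zz,z\rangle, \tag{3.7}$$

*and the constant is optimal if $G\neq0$. In particular, $|\mu-\mu_{[i]}|\le\gamma(T)^{i+1}\mu$.*

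*Proof.* By (2.2) and (3.6), $\langle(Z-Z_i)z,z\rangle=\sum_{k=1}^r\tau_k^{i+1}\lambda_k^{-1}\langle f_k,z\rangle^2$, which gives (3.7). Choose $l\le r$ with $|\tau_l|=\gamma(T)$. For $z=Ge_l$ only the $l$th term remains, and equality holds with $\langle Zz,z\rangle=\lambda_l>0$. ∎

### 3.2. Convergent Matrices

Theorems 3.1–3.4 of [4] are no longer needed for the convergence theorem. They are of independent interest, however, since they do not require a symmetric splitting, and we prove them here in their original generality. We use the elementary fact that, in finite dimension, convergence is equivalent to asymptotic regularity in the sense of Browder and Petryshyn [2].

**LEMMA 3.3.** *A matrix $T$ is convergent if and only if $T^j(I-T)\to0$. In that case the decay is geometric.*

*Proof.* Necessity is clear. Conversely, the condition says that the restriction $S$ of $T$ to the invariant subspace $R(I-T)$ satisfies $S^j\to0$. Some power of $S$ then has operator norm less than $1$, so the decay is geometric. Hence $T^i=I-\sum_{j<i}T^j(I-T)$ converges. ∎

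The next proof sums the classical energy identity for splittings, which also underlies [10, 4, 11, 5].

**THEOREM 3.4** (Keller). *The iteration matrix $T$ of a P-regular splitting $G=M-W$ of a symmetric matrix is convergent exactly when $G$ is positive semidefinite.*

*Proof.* Fix $x$, and put $u_j=T^jx$ and $d_j=u_j-u_{j+1}$. Then $Gu_j=Md_j$, so

$$\langle Gu_j,u_j\rangle-\langle Gu_{j+1},u_{j+1}\rangle=2\langle Gu_j,d_j\rangle-\langle Gd_j,d_j\rangle=\langle(M+W)d_j,d_j\rangle .$$

Summation gives

$$\langle Gx,x\rangle=\langle Gu_i,u_i\rangle+\sum_{j<i}\langle(M+W)d_j,d_j\rangle. \tag{3.8}$$

If $G$ is positive semidefinite, the sums in (3.8) are bounded. Thus $d_j=T^j(I-T)x\to0$ for every $x$, and Lemma 3.3 applies. If $T$ is convergent, then $\langle Gu_i,u_i\rangle=\langle Md_i,u_i\rangle\to0$, and (3.8) gives $\langle Gx,x\rangle\ge0$. ∎

The singular version of Stein's theorem [4, Theorem 3.4] follows from the same lemma and the usual series solution of Stein's equation.

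**THEOREM 3.5** (Ern and Giovangigli). *Convergence of $T$ is equivalent to the existence of symmetric positive semidefinite matrices $A$ and $B$, both with nullspace $N(I-T)$, such that $A-T^tAT=B$.*

*Proof.* Given $A$ and $B$, telescoping yields $\sum_{j\ge0}\langle BT^jx,T^jx\rangle\le\langle Ax,x\rangle$. The seminorms $\langle Bx,x\rangle^{1/2}$ and $\|(I-T)x\|$ have the same nullspace and are therefore equivalent. Hence $(I-T)T^jx\to0$, and Lemma 3.3 applies.

If $T$ is convergent, take $B=(I-T)^t(I-T)$ and $A=\sum_{j\ge0}(T^j)^tBT^j$. The series converges by Lemma 3.3, and $A-T^tAT=B$. The forms $\langle Bx,x\rangle=\|(I-T)x\|^2$ and $\langle Ax,x\rangle=\sum_{j\ge0}\|T^j(I-T)x\|^2$ both vanish exactly on $N(I-T)$. ∎

**REMARK 3.6.** The theorem of Neumann and Plemmons and its refinement [4, Theorems 3.2 and 3.3] need only the block form already noted in [4, Remark 3.5]. Suppose that $R(I-T)\cap N(I-T)=\{0\}$, and let $P$ project onto a complement $\mathscr C$ of $N(I-T)$ along $N(I-T)$. Relative to $\mathscr C\oplus N(I-T)$,

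$$T=\begin{pmatrix}T_1&0\\T_2&I\end{pmatrix},\qquad PT=PTP=\begin{pmatrix}T_1&0\\0&0\end{pmatrix}.$$

If $u\in\mathscr C$ and $T_1u=u$, then $(I-T)u\in R(I-T)\cap N(I-T)=\{0\}$, so $u\in\mathscr C\cap N(I-T)=\{0\}$. Thus $\sigma(T_1)=\sigma(T)\setminus\{1\}$. It follows that $\sigma(PT)=[\sigma(T)\setminus\{1\}]\cup\{0\}$ when $N(I-T)\ne\{0\}$, while $PT=T$ otherwise. In both cases $\rho(PT)=\gamma(T)$.

## 4. APPLICATION TO MULTICOMPONENT TRANSPORT

Consider a mixture of $n\ge3$ species with positive mass fractions $Y=(Y_1,\dots,Y_n)$ summing to $1$, and let $U=(1,\dots,1)$. The diffusion problem of [6, 4] involves the symmetric matrix $\Delta$ defined by

$$\langle\Delta x,x\rangle=\sum_{k<l}a_{kl}(x_k-x_l)^2,\qquad a_{kl}=\frac{X_kX_l}{\mathscr D_{kl}}>0, \tag{4.1}$$

where the $X_k$ are the mole fractions and the $\mathscr D_{kl}$ are the binary diffusion coefficients. Thus $N(\Delta)=\mathbb RU$ is complementary to $Y^\perp$, and the associated projector is $P=I-U\otimes Y$. The diffusion matrix $D$ is the generalized inverse of $\Delta$ with range $Y^\perp$ and nullspace $\mathbb RY$.

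As in [4, Theorem 4.4], let $M=\operatorname{diag}(M_1,\dots,M_n)$ with $M_k\ge\Delta_{kk}$, and let $T=I-M^{-1}\Delta$. Then

$$\langle(2M-\Delta)x,x\rangle\ge\sum_{k<l}a_{kl}(x_k+x_l)^2 .$$

Since $n\ge3$, the right side vanishes only at $x=0$, so the splitting is P-regular.

By Theorem 3.1, the matrices $D_{[i]}=\sum_{j=0}^{i-1}(PT)^jPM^{-1}P^t$, $i\ge1$, converge to $D$. Each is symmetric, positive semidefinite, and positive definite on $U^\perp$, and satisfies the mass conservation relation $D_{[i]}Y=0$. Corollary 3.2 adds the estimate

$$\bigl(1-\gamma(T)^i\bigr)\langle Dd,d\rangle\le\langle D_{[i]}d,d\rangle\le\bigl(1+\gamma(T)^i\bigr)\langle Dd,d\rangle,\qquad d\in\mathbb R^n. \tag{4.2}$$

The entropy production due to diffusion is proportional to $\langle Dd,d\rangle$. The $i$th approximation therefore reproduces it with relative error at most $\gamma(T)^i$, for every nonzero driving force $d\in U^\perp$.
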